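# When everyone shows their hand: Competing announcements in coalitional General Lotto games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who shares an adversary with others can sometimes profit from announcing its strategy, because the announcement pushes the attack elsewhere. What happens when every player has this option? We study $n$ players who make simultaneous, binding announcements about their own fronts before a common adversary divides its budget. All budgets hold in expectation. If the players may commit to arbitrary mixed allocations, equilibria exist, and in every equilibrium some player earns exactly what it would earn against the whole adversary alone. All other payoffs are determined up to an absolute constant factor. With identical players, the total payoff lies between $n$ and $n+1$ times the stand-alone value, nearly as if the adversary's budget had been multiplied by $n$. We then allow only deterministic pre-commitments on divisible battlefields, and find the exact limit of all equilibrium payoffs as the game is replicated. In this limit each player keeps at least a quarter of its payoff under secrecy, and the constant is sharp.

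## I. Introduction

The Colonel Blotto game and its General Lotto relaxation describe opponents who spread limited forces over many battlefields [1]–[3]. Optimal play is random, and a player ordinarily has good reason to keep its allocation secret. Chandan, Paarporn and Marden [4] found an exception in the coalitional game of Kovenock and Roberson [5], where two players fight one adversary on separate fronts. There, a player can gain by publicly pre-committing forces to a battlefield, which diverts the adversary to the other front. Their paper closes with two questions. What equilibria emerge when several players may announce? How do announcements affect the adversary and the other players?

The answers decide whether announcing is good general advice. If one firm can deflect an attacker by publishing its security policy, so can its neighbors, and the attacker's budget must still go somewhere.

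Later work studied pre-commitments against a single opponent [6], battlefield concessions [7], signals about capabilities [8], and Stackelberg play in lottery Blotto games [9]. Each of these concerns one announcing player. Another line of work studies transfers between allies [5], [10], [11]; see [12] for a survey. We know of no earlier equilibrium analysis of competing pre-commitments in this model.

Races to deflect an attacker are known in other models [13]. The closest result is that of Lou, Smith and Vorobeychik [14], whose defenders overspend on costly protection against an attacker that picks one target. In their simpler models the price of anarchy is linear in the number of defenders. Here forces are fixed and costless, the adversary divides a budget, and the entire loss comes from the option to announce.

### Our Contributions

We represent an announcement by the value that its author retains as a function of the force sent against it. The results cover all mixed equilibria and all tie-breaking rules of the adversary.

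1. Suppose that players may commit to any mixed allocation, or more generally to any rule for their own fronts. For all budgets and values, some player is held exactly to its stand-alone value, and every payoff is within a factor of 16 of an explicit formula (Theorem 1). Against a sufficiently strong adversary, every player's payoff under secrecy is divided by a factor of the order of the effective number of players (Corollary 1).

2. For identical players with these options, we construct an equilibrium in closed form. We also determine the total payoff in every equilibrium to within a factor of $1+1/n$ (Theorem 2).

3. For deterministic pre-commitments of the kind used in [4], with divisible battlefields, we determine the limiting payoffs in large replicated games. The worst loss is a factor of exactly 4. With identical players, an adversary with any fixed positive budget per player takes at least three quarters of all value in the limit (Theorem 3).

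Holding one competitor to its security level is a familiar step in the theory of all-pay contests [15], [16], and the equilibrium of Theorem 2 is modeled on theirs. Those arguments rely on scalar bids. Our strategies are whole curves, as in divisible-good auctions [17], and the adversary may attack many players at once. The main new step is an inequality that adds up one undercutting deviation for each player.

## II. Preliminaries: General Lotto Games on Several Fronts

In a General Lotto game, a player with budget $X$ and an adversary with budget $a$ randomly allocate forces to battlefields with values $v_b$, where $\sum_b v_b=\phi$. Budgets hold in expectation. The larger force wins each battlefield, and ties go to the adversary. We measure a payoff as the value won. The zero-sum payoff of [4] is twice this amount minus $\phi$.

**Proposition 1** ([2], [3], [5]). *Both sides have optimal strategies, and the value to the player is*
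$$
L_{\phi,X}(a)=\begin{cases}\phi\left(1-\dfrac{a}{2X}\right), & a\le X,\\[2mm] \dfrac{\phi X}{2a}, & a\ge X.\end{cases}
$$

We set $L_{\phi,0}=0$. A direct calculation gives, for $\ell\ge0$,
$$
\sigma_{\phi,X}(\ell):=\inf_{a\ge0}\{L_{\phi,X}(a)+\ell a\}=\min\{\phi,\sqrt{2\phi X\ell}\}.\tag{1}
$$

Now let players $1,\dots,n$ have budgets $X_i>0$ and disjoint fronts of value $\phi_i>0$. They face an adversary with budget $X_A>0$. Write $L_i=L_{\phi_i,X_i}$ and $\sigma_i=\sigma_{\phi_i,X_i}$. A *split* is a vector $(a_i)\ge0$ with sum $X_A$. Under *secrecy* nobody announces, the adversary chooses a split minimizing $\sum_iL_i(a_i)$, and player $i$ receives $\pi_i^0=L_i(a_i)$.

If the adversary sent its whole budget against player $i$, that player's *stand-alone value* and the adversary's marginal return would be
$$
V_i=L_i(X_A),\qquad \lambda_i=-L_i'(X_A)=\frac{\phi_iX_i}{2\max\{X_i,X_A\}^2}.
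$$
They satisfy
$$
\lambda_i\le\frac{\phi_i}{2X_i},\qquad \sigma_i(\lambda_i)=V_i+\lambda_iX_A\le2V_i.\tag{2}
$$

## III. The Announcement Game

### A. Announcements as curves

Suppose that player $i$ binds itself to a rule for defending its front. The rule may be random, may disclose information, and may depend on the force sent to that front. It may not refer to other fronts or other announcements.

Let $S(a)$ be the least expected payoff to which the adversary can hold the player by spending $a$ in expectation on the front, with $S(0)$ taken as the limit from the right. This function is convex because the adversary can randomize. It satisfies $S\le L_i$ because the adversary can ignore the announcement and play its General Lotto strategy.

We therefore define a *curve* of player $i$ to be a continuous convex function $S$ on $[0,\infty)$ with $0\le S\le L_i$. Curves are nonincreasing. Every curve comes from some rule: on seeing force $a$, play the optimal General Lotto strategy with probability $S(a)/L_i(a)$, and otherwise leave the front empty.

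The *conjugate* of a curve is
$$
s(\ell)=\inf_{a\ge0}\{S(a)+\ell a\},\qquad \ell\ge0.
$$
By convex duality, curves correspond one-to-one to concave nondecreasing functions $s$ with $0\le s\le\sigma_i$. These satisfy $|s(\ell)-s(\ell')|\le\sigma_i(|\ell-\ell'|)$. Curves thus form a compact metric space under locally uniform convergence of conjugates.

### B. Three menus

A *menu* is a nonempty closed set of curves. We consider three.

**Unrestricted announcements.** The menu $\mathcal U_i$ contains every curve, including $L_i$, which represents silence.

**Randomized commitments.** The player commits to a mixed allocation, and the adversary sees the distribution but not the draw. The resulting menu is
$$
\mathcal R_i=\Big\{S\in\mathcal U_i:\int_0^\infty S(a)\,da\le\phi_iX_i\Big\},
$$
which is closed by Fatou's lemma.

To see this, note that against a random allocation $(y_b)$ the adversary can place $av_b/\phi_i$ on each battlefield. Hence $S(a)\le\sum_bv_b\Pr(y_b>av_b/\phi_i)$, and integration gives the bound. Conversely, given $S\in\mathcal R_i$, draw $y$ with $\Pr(y>a)=S(a)/\phi_i$ and place $yv_b/\phi_i$ on battlefield $b$. This meets the budget, and by Jensen's inequality it induces $S$.

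For every $\ell>0$, the menu $\mathcal R_i$ contains the *tangent curve*
$$
T_i^\ell(a)=(\sigma_i(\ell)-\ell a)^+.
$$
This commitment leaves the front empty with probability $1-\sigma_i(\ell)/\phi_i$ and otherwise draws $y$ uniformly from $[0,\sigma_i(\ell)/\ell]$. By (2), the curve $T_i^{\lambda_i}$ guarantees $V_i$.

**Deterministic pre-commitments.** As in [4], [6], the player places visible forces $t_b$ on some battlefields, and the adversary calls or folds on each. A General Lotto game is played on the remaining value $\psi$ with the remaining budget $y$.

We make two changes to the model of [4]. Battlefield value is divisible, as in [11], and the adversary may call with any probability, paying in expectation. A pre-committed battlefield then has conjugate $\min\{v_b,t_b\ell\}$, and the conjugates of separate parts of a front add. Accordingly, $\mathcal D_i$ consists of the curves whose conjugates have the form
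$$
s=\sigma_{\psi,y}+p,\qquad 0\le p(\ell)\le\min\{\phi_i-\psi,\,(X_i-y)\ell\},\tag{3}
$$
where $\psi\in[0,\phi_i]$, $y\in[0,X_i]$, and $p$ is concave and nondecreasing. The curves $L_{\psi,X_i}$ with $\psi\in[0,\phi_i]$ are called *concessions*. They include silence.

### C. Order of play

1. The players simultaneously choose curves $S_i$ from their menus.
2. The adversary observes the curves and chooses a split minimizing $\sum_iS_i(a_i)$.
3. Player $i$ receives $S_i(a_i)$, and the adversary receives the remaining value.

An *equilibrium* consists of independent mixed strategies on the menus and a Borel rule selecting an optimal split for every profile, such that no player gains by deviating. We write $u_i$ for the expected equilibrium payoff of player $i$.

**Proposition 2.** *An equilibrium exists for any menus.*

Appendix A gives the proof.

## IV. Randomized and Unrestricted Announcements

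Since $S_i\le L_i$, announcements never hurt the adversary, and secrecy maximizes the players' total payoff. The main theorem shows where competition leads instead. Let $\lambda_{\max}=\max_i\lambda_i$.

**Theorem 1.** *Let $n\ge2$, let the budgets and values be arbitrary, and let each player $i$ have the menu $\mathcal U_i$ or $\mathcal R_i$. In every equilibrium:*

*(a) some player $k$ has $u_k=V_k$;*

*(b) with probability one, $S_j(a_j)\le\sigma_j(\lambda_{\max})$ for every player $j$;*

*(c) every player $j$ has $u_j\ge\max\{V_j,\ \sigma_j(\lambda_{\max})/16\}$.*

Appendix B gives the proof. Under secrecy, the adversary must spread its budget, so players shelter one another. Theorem 1 says that with announcements a player's payoff depends on the others, up to a constant factor, only through the single largest $\lambda_i$.

The comparison is simplest when, under secrecy, the adversary is the stronger side on every front. This is the $n$-player form of Case 3 in [4].

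**Corollary 1.** *In the setting of Theorem 1, suppose that*
$$
a_j^0:=X_A\frac{\sqrt{\phi_jX_j}}{\sum_i\sqrt{\phi_iX_i}}\ge X_j\quad\text{for all }j.
$$
*Define the effective number of players as $N=\sum_i\sqrt{\phi_iX_i}\big/\max_i\sqrt{\phi_iX_i}$. Then in every equilibrium,*
$$
\frac{\pi_j^0}{8N}\le u_j\le\frac{2\pi_j^0}{N}\quad\text{for all }j.
$$
*In particular, if $N>2$, every player is strictly worse off than under secrecy.*

*Proof.* The split $a^0$ equalizes the derivatives $L_j'$, so it is the optimal split under secrecy. It gives $\pi_j^0=N\sqrt{V_j\max_iV_i}$. The common marginal return is at least $\lambda_{\max}$ and at most every $\phi_j/(2X_j)$. Hence (1) gives $\sigma_j(\lambda_{\max})=2\sqrt{V_j\max_iV_i}=2\pi_j^0/N$, and Theorem 1 applies. ∎

For identical players we can be more precise. Drop the subscripts and let $\rho=V^2/(2\phi X)$, so that $\sigma(\rho)=V$ and $\rho<\lambda$.

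**Theorem 2.** *Let $n\ge2$ identical players all have the menu $\mathcal U$, or all have the menu $\mathcal R$.*

*(a) Under any tie-breaking rule, it is an equilibrium for each player to announce $T^\ell$, with $\ell$ drawn independently from the distribution function*
$$
G(\ell)=\left(\frac{\sigma(\ell)-V}{\ell X_A}\right)^{1/(n-1)},\qquad \rho\le\ell\le\lambda.
$$
*In this equilibrium every player earns exactly $V$.*

*(b) In every equilibrium, $nV\le\sum_ju_j\le nV+\lambda X_A\le(n+1)V$.*

Appendix C gives the proof. The total $nV$ is exactly what silent players would earn against an adversary with budget $nX_A$.

**Remark.** The effect does not need a strong adversary. If $X_A=X$, the adversary wins $\phi/2$ in total against $n$ silent players. In every equilibrium of the game in Theorem 2 it wins at least $(n-1)\phi/2$. This holds even under the menu $\mathcal U$, where each player remains free to say nothing.

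## V. Deterministic Pre-commitments

Tangent curves are generally unavailable to a player who can only display fixed forces. In large games, this restriction limits the damage.

Fix a base game with $n\ge1$ players. Its *$r$-fold replica* has $r$ copies of each player and an adversary with budget $rX_A$. Define
$$
\theta_i=\frac{\phi_i}{8X_i},\qquad
w_i(\ell)=\begin{cases}\sqrt{\phi_iX_i\ell/2}, & \ell\le\theta_i,\\ \min\{2X_i\ell,\ \phi_i\}, & \ell\ge\theta_i.\end{cases}
$$
As the proof shows, $w_i(\ell)$ is the most that player $i$ can retain when the adversary's marginal return is $\ell$. Below $\theta_i$ the player should stay silent. Above $\theta_i$ it should concede just enough to be left alone.

Let $\ell^*$ be the unique positive number satisfying
$$
\sum_{i:\,\theta_i>\ell^*}\sqrt{\frac{\phi_iX_i}{2\ell^*}}\ \le\ X_A\ \le\sum_{i:\,\theta_i\ge\ell^*}\sqrt{\frac{\phi_iX_i}{2\ell^*}}.\tag{4}
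$$
It exists and is unique because the left sum falls from $\infty$ to $0$, is strictly decreasing while positive, and has the right sum as its left limit.

**Theorem 3.** *In the $r$-fold replica, let the menu of each copy of player $i$ be a closed subset of $\mathcal D_i$ that contains all concessions.*

*(a) Along any sequence of equilibria with $r\to\infty$, the average payoff of the copies of $i$ converges to $w_i(\ell^*)$, and every copy earns at least $w_i(\ell^*)-o(1)$.*

*(b) For every $i$, $w_i(\ell^*)\ge\pi_i^0/4$.*

*(c) If $n=1$, so that all players are identical, then $w(\ell^*)=\min\{\phi/4,\ \pi^0\}$.*

Appendix D gives the proof. The theorem covers concessions alone, pre-commitment to one battlefield of any chosen value, and pre-commitment to many battlefields.

In part (c), $\pi^0=L(X_A)$ tends to $\phi$ as $X_A\to0$, so the constant in (b) is sharp. For example, suppose that the adversary holds 1% as much force as the players combined. It wins 0.5% of the value under secrecy. With pre-commitments, its equilibrium share tends to 75%.

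## VI. Conclusion and future work

The advantage found in [4] belongs to a player who alone can announce. When many comparable players can do so, competition to deflect the attack works for the adversary. With randomized commitments, identical players lose almost all the benefit of sharing an adversary. With deterministic pre-commitments in large replicated games, the worst loss is a factor of 4.

Several questions remain. We have not shown that equilibrium payoffs are unique, and we do not claim that the factor 16 is optimal. Theorem 3 is a limit result and does not solve the two-front game with indivisible battlefields. Hard budget constraints, and announcements that may refer to one another, are outside our model.

## Appendix

### A. The Adversary's Response

Define the *exposure* of a curve as the right derivative $x(\ell)=s'(\ell+)$. It is the amount of force on which the adversary earns a marginal return above $\ell$. It is nonincreasing and right-continuous, and $x(\ell)\le s(\ell)/\ell$. The minimizers of $S(a)+\ell a$ form the interval $[x(\ell),x(\ell-)]$, where $x(0-)=\infty$.

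For a profile of curves, put
$$
Z=\sum_ix_i,\qquad Z_{-i}=\sum_{j\ne i}x_j,\qquad \Lambda=\min\{\ell\ge0:Z(\ell)\le X_A\},\qquad \Phi=\sum_i\phi_i.
$$

**Lemma 1.** *A split $a$ is optimal if and only if $x_i(\Lambda)\le a_i\le x_i(\Lambda-)$ for all $i$. Every optimal split has the following properties.*

*(a) $S_i(a_i)=s_i(\Lambda)-\Lambda a_i$. Hence $S_i(a_i)\le\sigma_i(\Lambda)$, $\Lambda a_i\le\sigma_i(\Lambda)$, and $\Lambda\le\Phi/X_A$.*

*(b) The players' total payoff is $\max_{\ell\ge0}\{\sum_is_i(\ell)-\ell X_A\}$, and $\Lambda$ is the smallest maximizer.*

*(c) $\Lambda>\ell$ if and only if $Z(\ell)>X_A$. In that case $a_i\le x_i(\ell)$ for all $i$. Otherwise $a_i\ge x_i(\ell)$ for all $i$.*

*(d) If $x_i(\ell)=0$, then $a_i\le(X_A-Z_{-i}(\ell))^+$.*

*Proof.* Every split satisfies $\sum_iS_i(a_i)\ge\sum_is_i(\Lambda)-\Lambda X_A$, with equality exactly when each $a_i$ lies in the stated interval. Such a split exists because $Z(\Lambda)\le X_A\le Z(\Lambda-)$. This proves the characterization and (a).

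The concave function in (b) has right derivative $Z(\ell)-X_A$, which proves (b). Part (c) follows from monotonicity of the exposures. Part (d) follows from the two cases of (c). ∎

*Proof of Proposition 2.* We use the theorem of Simon and Zame [18]. It assumes compact metric strategy spaces and a bounded, upper hemicontinuous payoff correspondence with nonempty, compact, convex values. It concludes that some Borel selection from the correspondence defines a game with a mixed Nash equilibrium.

Assign to each profile the set of payoff vectors of its optimal splits. By Lemma 1 this set is nonempty, compact and convex, and the payoffs are bounded.

To check that the graph is closed, take convergent profiles with optimal splits $a^m$ and multipliers $\Lambda^m$. Along a subsequence, $a^m\to a$ and $\Lambda^m\to\ell_0$. The inequalities
$$
s_i^m(\ell)\le s_i^m(\Lambda^m)+a_i^m(\ell-\Lambda^m),\qquad\ell\ge0,
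$$
pass to the limit. Thus each $a_i$ minimizes $S_i(a)+\ell_0a$, and the split $a$ is optimal. Its payoffs $s_i(\ell_0)-\ell_0a_i$ are the limits of the payoffs along the subsequence.

Finally, a Borel payoff selection $q$ comes from a Borel rule for splitting. If $\Lambda>0$, take $a_i=(s_i(\Lambda)-q_i)/\Lambda$. If $\Lambda=0$, all payoffs vanish, and we take $a_i=x_i(0)+(X_A-Z(0))/n$. ∎

Let $\pi_i^+$ be the largest payoff of player $i$ over all optimal splits. By the closed graph property it is upper semicontinuous in the profile. The next lemma lets a deviating player break ties in its own favor.

**Lemma 2.** *Suppose that player $i$ has the menu $\mathcal U_i$ or $\mathcal R_i$. In equilibrium, $u_i\ge\mathbb E\,\pi_i^+(S,S_{-i})$ for every random curve $S$ in its menu that is independent of $S_{-i}$.*

*Proof.* Fix the curves. Let $R(a)$ be the least total payoff of the other players when they face total force $X_A-a$. Let $a$ minimize $S+R$, and let $a'$ minimize $(1-\varepsilon)S+R$. Adding the two optimality inequalities gives $S(a')\ge S(a)$.

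The curve $(1-\varepsilon)S$ is in the menu, and it therefore earns at least $(1-\varepsilon)\pi_i^+(S,S_{-i})$ under any tie-breaking rule. Take expectations and let $\varepsilon\to0$. ∎

### B. Proof of Theorem 1

Recall that $u_i\ge V_i>0$ for all $i$.

**Step 1: An undercutting inequality.** Fix $\ell>0$. Define the *cap* of a curve $S$ by
$$
\widehat S(a)=\begin{cases}s(\ell)-\ell a, & a\le x(\ell),\\ S(a), & a\ge x(\ell).\end{cases}
$$
This is a curve below $S$, so it belongs to the same menu. Its conjugate is $\tau\mapsto s(\min\{\tau,\ell\})$, and its exposure at $\ell$ is zero. For each $i$ separately, consider the deviation that replaces the drawn curve $S_i$ by $\widehat S_i$. Below, $\Lambda$, $Z$ and $a$ refer to the original profile.

If $\Lambda\le\ell$, then $a_i\ge x_i(\ell)$, so $\widehat S_i(a_i)=S_i(a_i)$. The conjugate at $\Lambda$ is also unchanged. The original split therefore remains optimal and gives the same payoff.

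If $\Lambda>\ell$, put $e=Z(\ell)-X_A>0$. By Lemma 1(d), the deviator faces a force of at most $(X_A-Z_{-i}(\ell))^+=(x_i(\ell)-e)^+$. The $n$ deviation payoffs therefore sum to at least
$$
\sum_is_i(\ell)-\ell X_A+\ell\Delta,\qquad\text{where }\ \Delta:=X_A-\sum_i(x_i(\ell)-e)^+.
$$
The original payoffs sum to
$$
\sum_is_i(\ell)-\ell X_A+\int_\ell^\Lambda(Z(\tau)-X_A)\,d\tau,
$$
and the integral is at most $(\Lambda-\ell)e$. Set $e=\Delta=0$ when $\Lambda\le\ell$. Summing Lemma 2 over the players gives
$$
\ell\,\mathbb E\Delta\le\mathbb E[(\Lambda-\ell)e].\tag{5}
$$

**Step 2: Lower bounds on $\Delta$.** The event $\{\Lambda>\ell\}$ is the union of the events
$$
E_k=\{x_k(\ell)>X_A\}\quad(1\le k\le n),\qquad E_0=\{\Lambda>\ell,\ \max_ix_i(\ell)\le X_A\}.
$$
On $E_k$ we have $Z_{-i}(\ell)>X_A$ for all $i\ne k$. Hence
$$
\Delta=\min\{X_A,Z_{-k}(\ell)\}\quad\text{on }E_k.\tag{6}
$$
On $E_0$, count the players with $x_i(\ell)>e$. If there are none, $\Delta=X_A$. If there is one, say $i$, then $\Delta=X_A-x_i(\ell)+e\ge e$. If there are at least two, $\Delta\ge X_A-Z(\ell)+2e=e$. Hence
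$$
\Delta\ge\min\{X_A,e\}\quad\text{on }E_0.\tag{7}
$$
In particular, $\Delta\ge0$ everywhere.

**Step 3: Near the largest marginal return, one player stands alone.** Let $\bar\Lambda$ be the essential supremum of $\Lambda$. By Lemma 1(a) it is finite, and it is positive because $u_i>0$. Take $\ell\in[\bar\Lambda/2,\bar\Lambda)$. Then $\mathbb Ee>0$ and $e\le C:=2\Phi/\bar\Lambda$. Also $C\ge X_A$.

Let $\eta(\ell)$ be the minimum of $\mathbb E\min\{X_A,Z_{-k}(\ell)\}$ over those $k\ge1$ with $\Pr(E_k)>0$. If there is no such $k$, let $\eta(\ell)=X_A$. For every $k\in\{0,\dots,n\}$,
$$
\eta(\ell)\,\mathbb E[e\mathbf 1_{E_k}]\le C\,\mathbb E[\Delta\mathbf 1_{E_k}].
$$
For $k=0$ this follows from (7). For $k\ge1$ it follows from (6), since $E_k$ is independent of $Z_{-k}(\ell)$. Summing over $k$ and applying (5) gives
$$
\eta(\ell)\,\mathbb Ee\le(n+1)C\,\mathbb E\Delta\le(n+1)C\,\frac{\bar\Lambda-\ell}{\ell}\,\mathbb Ee.
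$$
Thus $\eta(\ell)\to0$ as $\ell\uparrow\bar\Lambda$. It follows that there are a player $k$ and levels $\ell_m\uparrow\bar\Lambda$ such that
$$
\Pr(x_k(\ell_m)>X_A)>0,\qquad \mathbb E\min\{X_A,Z_{-k}(\ell_m)\}\to0.
$$

**Step 4: Parts (a) and (b).** Almost every curve used by player $k$ earns exactly $u_k$. We can therefore choose a curve $S^m$ that earns $u_k$ and whose exposure at $\ell_m$ exceeds $X_A$. Let $\alpha_m$ be the random force sent against it.

Lemma 1(c) gives $\alpha_m\ge X_A-Z_{-k}(\ell_m)$, so $\alpha_m\to X_A$ in mean. Consequently,
$$
V_k\le u_k=\mathbb ES^m(\alpha_m)\le\mathbb EL_k(\alpha_m)\to V_k.
$$
This proves (a).

Fix $b\in[0,X_A)$. The function $S^m(a)+\ell_ma$ is nonincreasing on $[0,X_A]$. Hence $S^m(\alpha_m)+\ell_m(\alpha_m-b)$ is at most $S^m(b)\le L_k(b)$ when $\alpha_m\ge b$, and at most $\phi_k$ otherwise. Taking expectations,
$$
V_k+\ell_m(\mathbb E\alpha_m-b)\le L_k(b)+\phi_k\Pr(\alpha_m<b).
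$$
In the limit, $L_k(X_A)+\bar\Lambda(X_A-b)\le L_k(b)$. Letting $b\uparrow X_A$ gives
$$
\bar\Lambda\le\lambda_k\le\lambda_{\max}.\tag{8}
$$
Part (b) now follows from Lemma 1(a).

**Step 5: Part (c).** Put $\xi=\sqrt{\Lambda/\lambda_{\max}}$, so that $\xi\le1$ almost surely. Let $h$ be a player with $\lambda_h=\lambda_{\max}$. By (1) and (2),
$$
V_h\le u_h\le\mathbb E\sigma_h(\Lambda)=\sigma_h(\lambda_h)\,\mathbb E\xi\le2V_h\,\mathbb E\xi.
$$
Hence $\mathbb E\xi\ge1/2$.

Let player $j$ deviate to $T_j^\ell$ with $\ell=\lambda_{\max}/16$. This curve has zero exposure at $\ell$. If $\Lambda>\ell$ in the original profile, then Lemma 1(c) gives $Z_{-j}(\ell)\ge X_A-a_j$. By Lemma 1(d) and (a), the deviator faces a force of at most $a_j\le\sigma_j(\Lambda)/\Lambda$. Since $\sigma_j(\tau)/\sqrt\tau$ is nonincreasing, it earns at least
$$
\sigma_j(\ell)-\frac{\ell\,\sigma_j(\Lambda)}{\Lambda}\ \ge\ \sigma_j(\ell)\Big(1-\frac1{4\xi}\Big)\ \ge\ \sigma_j(\ell)\Big(\xi-\frac14\Big).
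$$
If $\Lambda\le\ell$, the last expression is nonpositive, so it is again a lower bound. Taking expectations gives $u_j\ge\sigma_j(\ell)/4\ge\sigma_j(\lambda_{\max})/16$. ∎

### C. Proof of Theorem 2

**Part (a).** On $(0,\lambda)$ we have $\sigma(\ell)=\sqrt{2\phi X\ell}$ and $\sigma'(\ell)\ge X_A$. Let $H=G^{n-1}$. Then $H(\rho)=0$, and $H(\lambda)=1$ by (2). The derivative of $H$ has the sign of $V-\sigma(\ell)/2$, which is nonnegative by (2). So $G$ and $H$ are continuous distribution functions. Extend them by $0$ below $\rho$ and by $1$ above $\lambda$.

Suppose that the other players follow the stated strategy, and let $M$ be the largest of their levels. It has distribution function $H$. Each of their curves is linear on $[0,X_A]$, since $\sigma(\ell)/\ell\ge2X_A$ for $\ell\le\lambda$. Against a curve $S$, the adversary therefore minimizes $S(a)+Ma$ over $[0,X_A]$. The minimizer is almost surely unique because $M$ has no atoms.

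Write $g=-S'$, which exists almost everywhere. The player keeps the value $g(a)\,da$ exactly when $g(a)<M$, apart from null events. Its expected payoff is
$$
P(S)=S(X_A)+\int_0^{X_A}f(g(a))\,da,\qquad f(\ell)=\ell(1-H(\ell)).
$$
Here $f(\ell)=\ell$ on $[0,\rho]$ and $f=0$ on $[\lambda,\infty)$. On $[\rho,\lambda]$,
$$
f(\ell)=\ell-\frac{\sigma(\ell)-V}{X_A},
$$
which is nonincreasing because $\sigma'\ge X_A$.

Let $m=-S'(X_A-)$. Then $g\ge m$ on $[0,X_A]$ and $s(m)=S(X_A)+mX_A$. There are three cases.

- If $m>\lambda$, then $P(S)=S(X_A)\le V$.
- If $\rho\le m\le\lambda$, then $P(S)\le S(X_A)+X_Af(m)=s(m)-\sigma(m)+V\le V$. Equality holds for $S=T^m$.
- If $m<\rho$, then $x(\rho)\le X_A$. Since $f(\ell)\le\min\{\ell,\rho\}$, we get $P(S)\le S(x(\rho))+\rho\,x(\rho)=s(\rho)\le\sigma(\rho)=V$.

No curve earns more than $V$, and every curve in the support earns exactly $V$.

**Part (b).** The lower bound holds because each player can guarantee $V$. For the upper bound, take $k$ with $u_k=V$ from Theorem 1. For $j\ne k$, let $q_j$ be the largest payoff of $j$ over the optimal splits of $X_A$ when front $k$ is deleted. By Lemma 1(b) and (8), almost surely
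$$
\sum_{j\ne k}q_j\ \ge\ \sum_{j\ne k}s_j(\Lambda)-\Lambda X_A\ =\ \sum_{j\ne k}S_j(a_j)-\Lambda a_k\ \ge\ \sum_{j\ne k}S_j(a_j)-\lambda X_A.\tag{9}
$$

Next, adding a front never lowers an existing player's largest payoff over optimal splits. Indeed, the multiplier cannot fall. If it rises, Lemma 1(c) shows that no old front receives more force than before. If it stays at the same level, give the new front its exposure at that level, and reduce the old forces toward their exposures until the total is $X_A$. This split is optimal by Lemma 1.

Now let player $k$ deviate to an independent draw from player $j$'s mixed strategy. With front $j$ deleted, the deviator's largest payoff has the same distribution as $q_j$. Restoring front $j$ cannot lower it. Lemma 2 therefore gives $V=u_k\ge\mathbb Eq_j$.

Summing over $j\ne k$ and using (9) yields $\sum_{j\ne k}u_j\le(n-1)V+\lambda X_A$. Finally, $\lambda X_A\le V$ by (2). ∎

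### D. Proof of Theorem 3

We begin with two lemmas about one player, whose subscript we drop.

**Lemma 3.** *Let $S\in\mathcal D$, $\ell>0$ and $a\in[x(\ell),x(\ell-)]$. Then $s(\ell)-\ell a\le w(\ell)$. Equality implies that $a=\sqrt{\phi X/(2\ell)}$ if $\ell<\theta$, that $a\le\sqrt{\phi X/(2\ell)}$ if $\ell=\theta$, and that $a=0$ if $\ell>\theta$.*

*Proof.* Use the representation (3). First suppose that $\psi\le2y\ell$. Then $s(\ell)\le2y\ell+(X-y)\ell\le2X\ell$, so
$$
s(\ell)-\ell a\le\min\{2X\ell,\phi\}-\ell a.
$$
For $\ell<\theta$ this is strictly below $w(\ell)$. For $\ell\ge\theta$ it equals $w(\ell)-\ell a$, which proves the claim in this case.

Now suppose that $\psi>2y\ell$. Then $a=a_1+a_2$, where $a_1=\sqrt{\psi y/(2\ell)}$ is the derivative of $\sigma_{\psi,y}$ at $\ell$ and $a_2\ge0$. Also $\sigma_{\psi,y}(\ell)=2\ell a_1$. Put $\kappa=\sqrt{\theta/\ell}$ and $z=\sqrt{y/X}\in[0,1]$. Since $\psi\le\phi$, we have $a_1\le2\kappa zX$. Hence
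$$
s(\ell)-\ell a\le\ell(a_1+X-y-a_2)\le\ell X(2\kappa z+1-z^2)-\ell a_2.
$$
If $\kappa\ge1$, this is at most $2\kappa X\ell=w(\ell)$. Equality forces $z=1$, $a_2=0$, and $a=2\kappa X=\sqrt{\phi X/(2\ell)}$.

If $\kappa<1$, it is at most $(1+\kappa^2)X\ell<2X\ell$. We also have $s(\ell)-\ell a\le\phi-\ell a$. Thus $s(\ell)-\ell a\le w(\ell)$, and equality forces $a=0$. ∎

**Lemma 4.** *If a profile has multiplier $\Lambda$, a player who switches to silence earns at least $\sigma(\Lambda)/4$.*

*Proof.* We may assume that $\Lambda>0$. Let $a$ and $a'$ be the forces against the player before and after the switch, and let $\Lambda'$ be the new multiplier.

If $\Lambda'\ge\Lambda$, then $a'\le\sigma(\Lambda')/\Lambda'\le\sigma(\Lambda)/\Lambda$. If $\Lambda'<\Lambda$, then Lemma 1(c) with $\ell=\Lambda'$ shows that every other front receives at least as much force as before. So again $a'\le a\le\sigma(\Lambda)/\Lambda$.

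The player thus earns at least $L(\sigma(\Lambda)/\Lambda)$. For $\Lambda\le\phi/(2X)$ this equals $\sigma(\Lambda)/4$. For larger $\Lambda$ it is at least $L(2X)=\phi/4$. ∎

**Step 1: Passing to the limit.** It suffices to show that every subsequence has a further subsequence along which (a) holds. Let $\nu_i^r$ be the average of the mixed strategies of the copies of player $i$. Since $\mathcal D_i$ is compact, we may assume that $\nu_i^r\to\nu_i$ weakly. Define
$$
F_r(\ell)=\frac1r\sum_js_j(\ell)-\ell X_A,\qquad F(\ell)=\sum_{i=1}^n\int s(\ell)\,d\nu_i-\ell X_A,
$$
where $j$ runs over all $nr$ players. Both functions are concave and vanish at zero. Their maximizers lie in $[0,B]$, where $B=\Phi/X_A$ is computed in the base game.

We have $\mathbb EF_r(\ell)\to F(\ell)$ for each $\ell$. Apply Hoeffding's inequality on a finite grid and use equicontinuity of the conjugates. For every $\delta>0$ this gives a constant $c>0$ such that, for large $r$,
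$$
\Pr\Big(\sup_{[0,B]}|F_r-F|>\delta\Big)\le\exp(-cr).\tag{10}
$$
Put $\bar u_r=\frac1r\sum_ju_j$. By Lemma 1(b), $\bar u_r=\mathbb EF_r(\Lambda)\to\max F$. Let $\ell_0$ be the smallest maximizer of $F$.

**Step 2: The level $\ell_0$ is positive.** Suppose that $\ell_0=0$, so that $F\le0$. For $S\in\mathcal D_i$ and $0<\ell\le\delta$,
$$
\frac{s(\ell)}{\sqrt\ell}\le\sqrt{2\psi y}+X_i\sqrt\delta\le\frac{s(\delta)}{\sqrt\delta}+3X_i\sqrt\delta.\tag{11}
$$
For the second inequality, note that $\sqrt{2\psi y}=\sigma_{\psi,y}(\delta)/\sqrt\delta$ if $\psi\ge2y\delta$, and $\sqrt{2\psi y}\le2X_i\sqrt\delta$ otherwise.

Let $\delta\le B$ and $K=X_A+1+3\sum_iX_i$. Outside the event in (10), we have $F_r\le\delta$ on $[0,B]$, and hence $\frac1r\sum_js_j(\delta)\le(X_A+1)\delta$. If $\Lambda\le\delta$, then (11) gives $F_r(\Lambda)\le K\sqrt{\delta\Lambda}$. If $\Lambda>\delta$, the same bound follows from $F_r(\Lambda)\le\delta$. Therefore
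$$
\bar u_r\le K\sqrt\delta\ \mathbb E\sqrt\Lambda+\Phi\exp(-cr).
$$

Lemma 4, applied to the copies of player 1, gives $\bar u_r\ge c_1\mathbb E\sqrt\Lambda$ with $c_1=\sigma_1(B)/(4\sqrt B)$. Choose $\delta$ so that $K\sqrt\delta\le c_1/2$. Then $\bar u_r\le2\Phi\exp(-cr)$ for large $r$. But silence guarantees $\bar u_r\ge L_1(rX_A)$, which is of order $1/r$. This contradiction shows that $\ell_0>0$.

**Step 3: Every copy of $i$ can secure nearly $w_i(\ell_0)$.** Fix $\ell\in(0,\ell_0)$. A unilateral deviation changes $F_r$ by at most $\Phi/r$, and $\max_{[0,\ell]}F<F(\ell_0)$. By (10), the multiplier after any deviation exceeds $\ell$ with probability tending to one, uniformly over deviators. On this event the deviator faces a force no larger than its exposure at $\ell$.

If $\ell\le\theta_i$, silence then earns at least $L_i\big(\sqrt{\phi_iX_i/(2\ell)}\big)=w_i(\ell)$. If $\ell>\theta_i$, the concession with $\psi=w_i(\ell)$ has zero exposure at $\ell$ and earns $w_i(\ell)$. Letting $\ell\uparrow\ell_0$, every copy of $i$ earns at least $w_i(\ell_0)-o(1)$ in equilibrium. In particular,
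$$
F(\ell_0)\ge\sum_iw_i(\ell_0).\tag{12}
$$

**Step 4: Part (a).** Since $\ell_0>0$ maximizes $F$, dominated convergence gives
$$
\sum_i\int x(\ell_0)\,d\nu_i\le X_A\le\sum_i\int x(\ell_0-)\,d\nu_i.
$$
Choose $t\in[0,1]$ so that $a(S)=t\,x(\ell_0)+(1-t)\,x(\ell_0-)$ satisfies $\sum_i\int a(S)\,d\nu_i=X_A$. By Lemma 3,
$$
F(\ell_0)=\sum_i\int\big(s(\ell_0)-\ell_0a(S)\big)\,d\nu_i\le\sum_iw_i(\ell_0).
$$
With (12), this forces equality in Lemma 3 for $\nu_i$-almost every curve. The equality conditions show that $\ell_0$ satisfies (4), so $\ell_0=\ell^*$.

The average payoff of the copies of $i$ is at least $w_i(\ell^*)-o(1)$, and the sum of these averages tends to $\sum_iw_i(\ell^*)$. Each average therefore tends to $w_i(\ell^*)$.

**Step 5: Parts (b) and (c).** Let $\Lambda^0>0$ be the multiplier under secrecy, which is the same in every replica. The inequality $Z(\Lambda^0-)\ge X_A$ reads
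$$
\sum_{i:\,4\theta_i\ge\Lambda^0}\sqrt{\frac{\phi_iX_i}{2\Lambda^0}}\ge X_A.
$$
If $\ell^*<\Lambda^0/4$, the left sum in (4) would exceed $2X_A$, which is impossible. Hence $w_i(\ell^*)\ge w_i(\Lambda^0/4)$.

If $\Lambda^0\ge4\theta_i$, this is at least $w_i(\theta_i)=\phi_i/4\ge\pi_i^0/4$. If $\Lambda^0<4\theta_i$, then $\pi_i^0=\sqrt{\phi_iX_i\Lambda^0/2}=2w_i(\Lambda^0/4)$. This proves (b).

Finally, let $n=1$. If $X_A\le2X$, then (4) gives $\ell^*=\theta$, and $w(\ell^*)=\phi/4\le L(X_A)$. If $X_A>2X$, then $\ell^*=\phi X/(2X_A^2)$, and $w(\ell^*)=L(X_A)<\phi/4$. Since $\pi^0=L(X_A)$, this proves (c). ∎
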